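\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\lp}{\mathrm{LP}}

\title{A Short Proof of Near-Optimal Matching via Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zilberstein, Anagnostides, Sollie, Kilic, and Sandholm showed that online
stochastic matching can be solved almost optimally when the offline nodes form
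clusters of $b$ similar nodes. Their proof reduces to a $b$-matching theorem,
which rests on Chernoff bounds over a truncated horizon. We give a direct proof
based on the \emph{time at which a cluster fills up}. This time is a sum of $b$
independent geometric variables, so its standard deviation is at most a
$1/\sqrt b$ fraction of its mean, and the capacity constraint says that its mean
is at least the horizon. These two facts give the competitive ratio
$(1-\frac{1}{2\sqrt b})\frac{1-\delta}{1+\delta}$, where $\delta$ is the relative
error within a cluster. This improves on the original bound, for the same
algorithm.
\end{abstract}

\section{Introduction}

In online matching, requests appear one at a time, and each must be assigned to a
resource, or turned away, before the next is seen. A plan computed from the
arrival rates can respect every capacity on average and still send too many
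requests to some resource. Pooling similar resources reduces this waste, since the
demand on a large pool is more predictable than the demand on one of its members.

\citet{ZASKS26} developed this idea, under the name \emph{coarsening}, for heart
transplant allocation. They group patients into clusters of size $b$, within which
weights agree up to a relative error $\delta(b)$, and route donors to clusters
according to a linear program. Their main theorem (Theorem~3 there) states that
the best size in a candidate set $\mathcal B$ gives a competitive ratio of at least
\begin{equation}\label{eq:original}
  \max_{b\in\mathcal B}\ \alpha(b)\,(1-2\delta(b)),
  \qquad\text{where}\quad
  \alpha(b)=\sup_{\epsilon>0}\Bigl(1-b^{-1/2+\epsilon}-e^{-b^{2\epsilon}/3}\Bigr).
\end{equation}
The difficulty lies in the factor $\alpha(b)$, which they take from a theorem of
\citet{BSSX16}.

\subsection{Our contributions}

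We prove this guarantee from first principles, with arbitrary arrival rates and
stochastic rewards (Theorem~\ref{thm:main}). The earlier analyses that we know ask
how many requests a cluster has received by a given time. We ask instead for the
round $\tau$ in which it fills up. Over $T$ rounds, the cluster collects exactly an
$\E[\min\{\tau/T,1\}]$ fraction of what the linear program planned for it. The
capacity constraint reads $\E[\tau]\ge T$, and hence
\[
  \E\Bigl[\min\Bigl\{\frac{\tau}{T},1\Bigr\}\Bigr]
  \ \ge\ \E\Bigl[\min\Bigl\{\frac{\tau}{\E[\tau]},1\Bigr\}\Bigr]
  \ =\ 1-\frac12\,\E\Bigl|\frac{\tau}{\E[\tau]}-1\Bigr|
  \ \ge\ 1-\frac{1}{2\sqrt b}.
\]
This line is the only probabilistic estimate in the proof. It uses the mean and
variance of a geometric variable, and the Cauchy--Schwarz inequality. There is no
tail bound, parameter to tune, or reduction to a worst-case instance. The result is
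also stronger: at $b=100$ the factor is $0.95$, while $\alpha(100)\approx0.65$.

Our contribution is the argument. The constants that it yields are already known
for identical resources, as we explain next.

\section{Related work}

\paragraph{Tail bounds}
The analysis of \citet{BSSX16}, reproduced by \citet{ZASKS26}, expresses the
expected number of matches on an edge through the probabilities that its offline
endpoint is still available in each round. It then discards a final part of the
horizon, applies a Chernoff bound to each remaining round, and chooses how much to
discard. \citet{ZASKS26} transfer the result to clusters through an auxiliary
instance with its own optimum. We keep the opening identity, which is a case of
Wald's identity, along with their comparison of true and representative weights
and the standard linear programming bound on the optimum.

\paragraph{Truncated counts}
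Sharper analyses study $\E[\min\{N,b\}]/\E[N]$, where $N$ is the demand for $b$
identical units. \citet[Lemmas~4.2 and~4.3]{Yan11} obtains the tight constant
$1-e^{-b}b^b/b!$ by proving that the worst load is $\E[N]=b$, proving monotonicity
in the number of trials, and evaluating a limit. \citet[Lemmas~2 and~3]{MXX20}
analyze essentially the same sampling rule as ours under Poisson arrivals. They
compare each resource with a fully loaded one and convert its availability
probabilities into a truncated Poisson mean, which they then estimate. For other
algorithms with loss $O(1/\sqrt b)$, see \citet{DSA12} and \citet{AHL12}.

\paragraph{Variance bounds}
Closest in spirit is the analysis of fixed prices by \citet{GvR94}, to which we owe
the idea of bounding the loss by half a standard deviation. They apply it to $N$.
The relative standard deviation of $N$ is about $1/\sqrt{\E[N]}$, so their
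guarantee deteriorates when demand is small, and the linear program may well leave
a cluster lightly loaded. The shortest proof of \eqref{eq:original} that we can
assemble from the works above therefore has four steps for each cluster:
(i)~express the reward through availability probabilities;
(ii)~couple the cluster with a fully loaded one, treating $T<b$ separately;
(iii)~use a second counting identity to turn the new probabilities into
$\E[\min\{N,b\}]$; and
(iv)~apply a variance bound.
Our proof needs only (i) and (iv). The relative standard deviation of $\tau$ is at
most $1/\sqrt b$ at \emph{every} load, and the probabilities in (i) are already the
tail probabilities of $\tau$. Passing from counts to waiting times is a textbook
device, but we have not seen it used in this way for this guarantee.

\section{Coarsening-based matching through filling times}

This section sets up the model and states the results. All proofs are in
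Appendix~\ref{app:proofs}.

\subsection{Model and linear programming formulation}

There are finite sets $U$ of offline nodes and $V$ of online types. In each of $T$
rounds, independently, one request arrives. It has type $v$ with probability
$r_v/T$, where the rates $r_v>0$ are real numbers summing to $T$. A request can be
offered to at most one free node. An offer of a type-$v$ request to node $i$
succeeds, independently, with probability $p_{i,v}$; it then earns $w_{i,v}\ge0$
and uses up $i$. A missing edge has $w_{i,v}=p_{i,v}=0$.

We write $\alg$ for the reward of the online algorithm. We write $\opt$ for the
reward of the best policy that knows all arrivals in advance and learns the outcome
of an offer upon making it. When rewards are deterministic, $\opt$ is the maximum
weight of a matching in hindsight.

\begin{assumption}[Similar nodes within clusters]\label{ass:cluster}
For each $b\in\mathcal B$, the set $U$ is partitioned into clusters of size $b$.
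There are $\delta(b)\in[0,1)$ and numbers $\bar w_{u,v}$, $p_{u,v}$ such that, for
every cluster $u$, node $i\in u$, and type $v$,
\[
  (1-\delta(b))\,\bar w_{u,v}\le w_{i,v}\le(1+\delta(b))\,\bar w_{u,v}
  \qquad\text{and}\qquad p_{i,v}=p_{u,v}.
\]
\end{assumption}

For a given size $b$, let $\lp$ be the value of the program
\begin{equation}\label{eq:lp}
  \max_{f\ge0}\ \sum_{u,v}\bar w_{u,v}\,p_{u,v}f_{u,v}
  \quad\text{s.t.}\quad
  \sum_v p_{u,v}f_{u,v}\le b\quad\forall u,
  \qquad
  \sum_u f_{u,v}\le r_v\quad\forall v.
\end{equation}
Here $f_{u,v}$ is the planned number of offers from type $v$ to cluster $u$.

\subsection{The competitive ratio}

Algorithm~\ref{alg:csm} is that of \citet{ZASKS26}. They choose each partition to
minimize $\delta(b)$, but the analysis holds for any partition. We write
$\alpha_+(b)=\max\{\alpha(b),0\}$. The positive part only prevents two negative
factors in \eqref{eq:original} from producing a positive bound, which can be false.
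Appendix~\ref{app:reading} discusses this point and the form of the sampling step.

\begin{algorithm}[ht]
\caption{Clustered stochastic matching \citep{ZASKS26}}
\label{alg:csm}
\begin{algorithmic}[1]
\STATE Choose $b\in\mathcal B$ maximizing $\alpha_+(b)(1-2\delta(b))$.
\STATE Let $f$ be an optimal solution of \eqref{eq:lp} for this size.
\FOR{each request, of type $v$ say}
  \STATE Draw cluster $u$ with probability $f_{u,v}/r_v$, and no cluster with the
  remaining probability.
  \STATE If the drawn cluster has a free node, offer the request to any such node.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:cluster}, running lines 2--6 of Algorithm~\ref{alg:csm}
with any $b\in\mathcal B$ gives
\begin{equation}\label{eq:main}
  \E[\alg]\ \ge\ \Bigl(1-\frac1{2\sqrt b}\Bigr)\,
  \frac{1-\delta(b)}{1+\delta(b)}\ \E[\opt].
\end{equation}
In particular, with the size chosen in line 1,
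\[
  \E[\alg]\ \ge\ \max_{b\in\mathcal B}\ \alpha_+(b)\,(1-2\delta(b))\ \E[\opt].
\]
\end{theorem}

The case $\delta(b)=0$ contains the $b$-matching theorem of \citet{BSSX16}. The
rest of this section records consequences of the proof, none of which is needed for
Theorem~\ref{thm:main}.

\paragraph{Bad clusters and estimated weights}
\citet[Theorems~5, 7, and~10]{ZASKS26} also allow some heterogeneous clusters and
imprecise weights. Their reductions carry over with the improved factor.

\begin{corollary}\label{cor:robust}
Fix $b$ and $\rho,\eta\in[0,1)$. Suppose that Assumption~\ref{ass:cluster} holds on
a set of good clusters, and that the optimal policy for the weights $w$ earns at
most a $\rho$ fraction of its expected reward on the other clusters. Suppose also
that the true weights satisfy $(1-\eta)w\le w^*\le(1+\eta)w$. Then lines 2--6, run
on the good clusters, have competitive ratio under $w^*$ at least
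\[
  (1-\rho)\,\frac{1-\eta}{1+\eta}\,\Bigl(1-\frac1{2\sqrt b}\Bigr)\,
  \frac{1-\delta(b)}{1+\delta(b)}.
\]
\end{corollary}

\paragraph{The sharper constant}
The filling time also recovers the constant of \citet{Yan11}, with Jensen's
inequality in place of Cauchy--Schwarz.

\begin{proposition}\label{prop:sharp}
In \eqref{eq:main}, the factor $1-\frac1{2\sqrt b}$ can be replaced by
$1-e^{-b}b^b/b!$.
\end{proposition}

\begin{remark}
Clusters may have unequal sizes, all at least $b$. Give cluster $u$ capacity $|u|$
in \eqref{eq:lp}, and read $|u|$ for $b$ wherever the proof treats that cluster.
Its factor is then $1-1/(2\sqrt{|u|})\ge1-1/(2\sqrt b)$, so \eqref{eq:main} still
holds.
\end{remark}

\section{Conclusions}

The linear program plans for each cluster to last, on average, at least until the
end of the horizon. A cluster of $b$ nodes has a lifetime that is predictable to
within a $1/\sqrt b$ fraction, whatever its load. Together with the similarity of
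the weights within a cluster, this accounts for the whole guarantee.

\appendix

\section{Omitted proofs}\label{app:proofs}

We start with the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $b$ and write $\delta=\delta(b)$.

\medskip\noindent\emph{The optimum.}
Let $g_{u,v}$ be the expected number of type-$v$ requests that the optimal policy
offers to nodes of $u$. An offer is made before its outcome is known, so
$p_{u,v}g_{u,v}$ of them succeed in expectation. Each request is offered at most
once and each cluster has at most $b$ successes, so $g$ is feasible for
\eqref{eq:lp}. A success earns at most $(1+\delta)\bar w_{u,v}$, and therefore
\begin{equation}\label{eq:opt}
  \E[\opt]\le(1+\delta)\,\lp.
\end{equation}

\noindent\emph{The algorithm.}
For the analysis, let the rounds continue past $T$, and toss the success coin even
when the drawn cluster is full. Fix a cluster $u$, and call a round a \emph{hit} if
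$u$ is drawn and the coin succeeds. Each round is, independently, a hit of type $v$
with probability $p_{u,v}f_{u,v}/T$, and thus a hit with probability
\[
  q=\frac1T\sum_v p_{u,v}f_{u,v}\le\frac bT.
\]
We may assume $q>0$, as otherwise $u$ contributes nothing to $\lp$. Let $\tau$ be
the round of the $b$th hit. The cluster has a free node at the start of round $t$
exactly when $\tau\ge t$, an event determined by the earlier rounds. So the number
$M_{u,v}$ of type-$v$ requests matched to $u$ in the first $T$ rounds satisfies
\begin{equation}\label{eq:wald}
  \E[M_{u,v}]=\sum_{t=1}^T\pr[\tau\ge t]\,\frac{p_{u,v}f_{u,v}}{T}
  =p_{u,v}f_{u,v}\,\E[\min\{\tau/T,1\}].
\end{equation}
Now $\tau$ is a sum of $b$ independent geometric variables, each with mean $1/q$
and variance $(1-q)/q^2$. Hence $X=q\tau/b$ has mean $1$ and variance at most
$1/b$. Also $\tau/T\ge X$, because $q\le b/T$. By Cauchy--Schwarz,
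\begin{equation}\label{eq:key}
  \E[\min\{\tau/T,1\}]\ \ge\ \E[\min\{X,1\}]
  \ =\ \E\Bigl[\frac{X+1-|X-1|}{2}\Bigr]
  \ \ge\ 1-\frac{\sqrt{\Var X}}{2}\ \ge\ 1-\frac1{2\sqrt b}.
\end{equation}
Each match counted by $M_{u,v}$ earns at least $(1-\delta)\bar w_{u,v}$. Summing
over $u$ and $v$ gives $\E[\alg]\ge(1-\frac1{2\sqrt b})(1-\delta)\,\lp$, which
together with \eqref{eq:opt} proves \eqref{eq:main}.

The second claim follows because $1-\frac1{2\sqrt b}\ge1-b^{-1/2}\ge\alpha_+(b)$
and $\frac{1-\delta}{1+\delta}\ge\max\{1-2\delta,0\}$.
\end{proof}

We turn to the two supplementary results.

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
First measure rewards by $w$, and let $\lp$ refer to the good clusters. Counting
only the optimal policy's offers to those clusters, the argument for \eqref{eq:opt}
gives $(1-\rho)\E[\opt]\le(1+\delta(b))\,\lp$. The lower bound on $\E[\alg]$ in
terms of $\lp$ is unchanged. Passing from $w$ to $w^*$ multiplies the reward of
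every policy by a factor between $1-\eta$ and $1+\eta$, so the ratio loses at most
a further factor $\frac{1-\eta}{1+\eta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
It suffices to improve the bound on $\E[\min\{X,1\}]$ in \eqref{eq:key}. Let
$Y_1,Y_2,\dots$ be independent exponential variables of mean $q$, independent of
$\tau$, and put $G=Y_1+\dots+Y_\tau$. Then $\E[G/b\mid\tau]=X$. A sum of a
geometric number of the $Y_j$, with success probability $q$, is exponential with
mean $1$. Thus $G$ is a sum of $b$ independent exponentials of mean $1$. By
Jensen's inequality,
\[
  \E[\min\{X,1\}]\ \ge\ \E[\min\{G/b,1\}]
  =1-\int_0^b\Bigl(1-\frac xb\Bigr)\frac{x^{b-1}e^{-x}}{(b-1)!}\,dx
  =1-\frac{b^be^{-b}}{b!},
\]
since the integrand is the derivative of $x^be^{-x}/b!$.
\end{proof}

\section{Relation to the original statement}\label{app:reading}

Our presentation differs from the wording of \citet{ZASKS26} in two places.

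\paragraph{Sampling a cluster}
Their pseudocode tries each cluster independently with probability $f_{u,v}/r_v$,
and their analysis credits every successful attempt on a cluster that is not full.
Read literally, this may match one request several times. Algorithm~\ref{alg:csm}
makes a single draw with the same marginals, so it always produces a matching. Our
proof considers one cluster at a time, and it applies verbatim to independent
attempts under their accounting.

\paragraph{Negative factors}
If \eqref{eq:original} is not positive, the original claim is trivial. If it is
attained at a size with both factors positive, \eqref{eq:main} proves the claim for
that size. In the only remaining case, $\alpha(b)<0$ and $\delta(b)>1/2$. This case
is evidently unintended, and the claim can fail in it.

For an example, take $\mathcal B=\{2\}$, $T=1$, one type, and two nodes of weights
$1$ and $19$ whose offers always succeed. Then $\bar w=10$ and $\delta(2)=0.9$. The
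algorithm may pick the lighter node, for a ratio of $1/19$. On the other hand,
$\alpha(2)$ is the supremum of $1-x/\sqrt2-e^{-x^2/3}$ over $x>1$. This expression
is at most $1-x/\sqrt2$, and also at most the convex function $x^2/3-x/\sqrt2$.
Using the first bound for $x\ge\sqrt3$ and the second on $[1,\sqrt3]$ gives
$\alpha(2)\le1-\sqrt{3/2}<-1/5$. Hence $\alpha(2)(1-2\delta(2))>0.16>1/19$.

\end{document}
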